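# The Number of Vias Needed to Round the Multilayer Global Routing Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Saad, Terlaky, Vannelli and Zhang maximize the number of nets routed in capacitated layers when no net may change layers. At small capacities, their linear programming (LP) relaxation can exceed the optimum by a polynomial factor. We ask how many layer changes (vias) are needed to recover the LP value. We assume that nets are unweighted and that every layer has the same capacities as some other layer. First, for planar routing graphs with arbitrary integer edge capacities and at most $r$ pins per net, we route an $\Omega(r^{-7})$ fraction of the LP value in polynomial time. Each two-pin net uses at most one via, and each larger net uses at most one via per pin. Second, in general graphs, for any fixed number of layers and any fixed bound $v$ on the vias per net, the gap can be $m^{\Omega(1/(v+1))}$, where $m$ is the total capacity of a layer. Third, for two-pin nets and $v\ge16$, the gap in general graphs is at most $m^{O(1/\sqrt v)}\log^{O(1)}m$.

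## 1 Introduction

Vias make a layout more expensive, so a multilayer router should use few of them. Cong, Hossain and Sherwani [10] studied how many nets can be routed with no vias when wires on one layer may not cross. Their model has no capacities. Saad, Terlaky, Vannelli and Zhang [19] posed the corresponding problem with edge capacities and gave a fast approximation algorithm for its LP relaxation. They also proved that the relaxation for $L$ identical layers has the same value as the relaxation for one layer with $L$ times the capacity.

For identical layers, then, the LP does not see the ban on vias: it also bounds routings that change layers freely. The rounding results of [19] give a constant factor only when capacities are at least logarithmic. With unit capacities the gap is polynomial, however many layers there are. This raises the question studied here: *how many vias per net are needed to achieve what the LP promises?*

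Without capacities, Marek-Sadowska [16] showed that two layers and one via per two-pin net suffice. With capacities and unlimited vias, routing two-pin nets in two identical layers is the edge-disjoint paths problem with congestion 2. For planar graphs, Chekuri, Khanna and Shepherd obtained a logarithmic approximation with congestion 2 by decomposing the graph into well-linked parts [5, 6]. They later obtained a constant factor with congestion 4 by another method [7], and Séguin-Charbonneau and Shepherd [20] reduced the congestion to 2. For general graphs, Chuzhoy and Li [8] obtained a polylogarithmic factor with congestion 2. These theorems concern two-pin nets and do not bound the number of layer changes.

We prove three results for unweighted nets. The positive results assume that each layer has the same capacities as some other layer, which covers any $L\ge2$ identical layers.

- **Planar graphs.** For nets with a bounded number of pins, a constant fraction of the LP value can be routed in polynomial time. Two-pin nets use at most one via, and larger nets use at most one via per pin. No two nets cross on a layer, so each layer obeys both the planarity constraint of [10] and the capacities of [19]. This strengthens [20]. The main tool is a well-linked decomposition of planar graphs that loses a constant factor, where [6] loses a logarithm.
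- **A lower bound for general graphs.** For fixed $L$, no constant number of vias per net removes the polynomial gap. A polylogarithmic gap requires $\Omega(\log m/\log\log m)$ vias per net, where $m$ is the total capacity of a layer.
- **An upper bound for general graphs.** For two-pin nets and any fixed $\epsilon>0$, there is a routing with $O(\epsilon^{-2})$ vias per net that comes within a factor $O(m^\epsilon)$ of the LP. This is an existence result.

Section 2 gives the model and three preparatory lemmas. Section 3 proves the decomposition, and Section 4 derives the planar algorithm. Sections 5 and 6 treat general graphs, and Section 7 lists what remains open.

## 2 Mathematical Model

An instance consists of the following.

- An undirected routing graph $G=(V,E)$. In [19] it is a grid, and hence planar.
- Layers $l=1,\dots,L$, with integer capacities $c_{e,l}\ge0$. We put $m=\max_l\sum_ec_{e,l}$ and assume $m\ge4$.
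- Nets $i\in\mathcal I$. Net $i$ has a set $V_i\subseteq V$ of pins, with $2\le|V_i|\le r$. The set of its Steiner trees is $\mathcal T_i$.

The relaxation of [19] is

$$
\begin{aligned}
F=\max\quad&\sum_{l}\sum_{i}\sum_{T\in\mathcal T_i}x_i(T,l)\\
\text{s.t.}\quad&\sum_i\sum_{T\in\mathcal T_i:\,e\in T}x_i(T,l)\le c_{e,l}\quad\forall e,l,\\
&\sum_l\sum_{T\in\mathcal T_i}x_i(T,l)\le1\quad\forall i,\qquad x\ge0.
\end{aligned}\tag{1}
$$

A solution of value $\Omega(F)$ can be computed in polynomial time [19, Theorem 1].

Take one copy of $G$ for each layer, and join the copies of each vertex by uncapacitated edges called *vias*. A net is *routed* by a connected subgraph that contains a copy of each of its pins. At most $c_{e,l}$ nets may use edge $e$ on layer $l$. The layers are *paired* if each has the same capacities as at least one other.

For a plane graph, thicken the vertices to discs and the edges to strips. A routing is *crossing-free* if, on each layer, different nets can be drawn disjointly in the discs and strips that they use.

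Two examples limit what can be proved for planar graphs.

- *Vias are necessary.* Garg, Vazirani and Yannakakis [11] give a subgraph of the grid with $O(k^2)$ unit edges and $k$ two-pin nets. Its LP value is at least $k/2$, but only one net fits. Take $L$ layers and $L$ copies of each net. Then $F\ge Lk/2$, while only $O(L)$ nets can be routed without vias. The gap is $\Omega(\sqrt m)$.
- *A polynomial dependence on $r$ is necessary.* Take $k$ nets and a star with one leaf for each triple of nets, this leaf being a pin of those three. With two unit-capacity layers, $F\ge2k/3$, but only two nets can be routed. The gap is $\Omega(\sqrt r)$.

A *one-layer solution* is a feasible solution of (1) with $L=1$. We write $z_i\le1$ for the amount of net $i$ that it routes.

**Lemma 1** *Suppose the layers are paired. Suppose that, for the capacities of each layer, any one-layer solution of value $\Phi$ can be converted into a routing of at least $\Phi/\gamma$ of its nets in two copies of that layer. Then any solution of (1) of value $F'$ can be converted into a routing of at least $F'/(3\gamma+1)$ nets, with the same bounds on vias.*

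**Proof.** Divide the layers into sets of two or three identical layers, and process these sets in turn. For each set, add the fractional solutions of its layers, divide by three, and drop the nets already routed. Convert the resulting one-layer solution using two layers of the set. If $R$ nets are routed in all, the values of these one-layer solutions sum to at least $(F'-R)/3$. Hence $R\ge(F'-R)/(3\gamma)$. ∎

Our positive results therefore need to treat only two layers with common capacities $c$. We delete edges of capacity zero and cap the other capacities at $|\mathcal I|$.

Let $\delta(A)$ be the set of edges leaving $A$, and let $e(A,B)$ be the number of edges between $A$ and $B$. Logarithms are to base 2. A weight $\pi:V\to\mathbb R_{\ge0}$ is *$\alpha$-well-linked* if

$$c(\delta(A))\ge\alpha\min\{\pi(A),\pi(V\setminus A)\}\qquad\text{for all }A\subseteq V.$$

Decreasing weights preserves this property. Weights $x_i$ on the nets define the *pin weight* $\rho(u)=\sum_{i:u\in V_i}x_i$.

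A graph with weighted nets is *prepared* if it is connected, has maximum degree three and unit capacities, all pins are distinct leaves, and $0<x_i\le1$. The next two lemmas adapt standard steps from [5, 6].

**Lemma 2** *Let $G$ be connected, with net weights in $(0,1]$ and a 1-well-linked pin weight. In polynomial time we can build a prepared graph $H$ for the same weighted nets whose pin weight is 1-well-linked. Any routing in $H$ gives a routing in $G$ with no more vias. If $G$ is plane, so is $H$, and routings that are vertex-disjoint on each layer of $H$ give crossing-free routings.*

**Proof.** Replace each edge $e$ by $c_e$ parallel edges. Move each pin of each net to a new leaf attached to its old position. Replace each vertex of degree $d\ge4$ by a *tile*, consisting of $d$ concentric cycles met by $d$ radial paths. The incident edges attach, in cyclic order, to the outer ends of these paths. Split each crossing of degree four into two vertices, so that the cycle and the radial path share an edge. Contracting the tiles and the new leaf edges gives the claims about routings.

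Suppose a cut separates $a$ outer ends of a tile from the other $d-a$. If it cuts every cycle, it contains at least $d$ tile edges. Otherwise, it cuts each radial path whose end lies on the opposite side from an uncut cycle. In either case it contains at least $\min\{a,d-a\}$ tile edges. Thus moving the tile to the side containing most of its outer ends does not increase the cut.

Next move each leaf to the side of its neighbor. Each such move decreases the cut by one and moves weight at most one. We arrive at a cut of $G$, and well-linkedness follows. ∎

**Lemma 3** *Let $H$ be prepared, with total net weight $\Phi$ and total pin weight at least $4r$. In polynomial time we can partition $V(H)$ into connected groups and select at least $\Phi/(16r^2)$ nets, no two of which meet the same group. The following hold for every set $Z$ of pins lying in distinct groups.*

*(a) $|Z\cap A|\le|\delta(A)|+\rho(A)/(4r)$ for every vertex set $A$.*

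*(b) Let $T\subseteq V(H)$ and $b\ge|Z|$, and put $\mu(A)=|\delta(A)|+|T\cap A|$. Suppose that $\rho(A)\le2\mu(A)$ whenever $\mu(A)<b$. Then all but at most $|Z|/(2r)$ pins of $Z$ can be joined to distinct vertices of $T$ by edge-disjoint paths.*

**Proof.** Root a spanning tree at a leaf. Repeatedly detach a lowest subtree of weight at least $4r$, and add the final remainder to the last subtree detached. Each group has weight between $4r$ and $16r$. Select nets greedily. A selected net excludes nets of total weight at most $16r^2$, including itself.

A group containing a vertex of $Z\cap A$ either lies in $A$ or contains an edge of $\delta(A)$. This gives (a).

By the max-flow min-cut theorem, the number of pins left unjoined in (b) is $\max_A(|Z\cap A|-\mu(A))$. If this is positive, the maximizing set has $\mu(A)<|Z|\le b$. By (a), the maximum is then at most $\rho(A)/(4r)\le|Z|/(2r)$. ∎

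## 3 A Constant-Loss Decomposition for Planar Routing Graphs

Cutting recursively along sparse cuts produces well-linked parts, but it may charge a vertex logarithmically many times. We instead perform three rounds in which each vertex is charged once. Planarity then leaves room for at most two significant parts in each piece.

Minimal sparse sets were used for routing in [7]. Using three rounds to expose a $K_{3,3}$ minor is an idea from the low-diameter decomposition of Klein, Plotkin and Rao [14]. We also use the following known fact [14, 17]. For an absolute constant $C_0$, a cut minimizing $c(\delta(A))/\min\{\pi(A),\pi(V\setminus A)\}$ in a planar graph can be approximated within a factor $C_0$ in polynomial time.

**Theorem 1** *Let $G$ be planar, with capacities $c$ and vertex weights $\pi$, and let $0<\epsilon\le1$. In polynomial time we can partition $V$ so that:*

- *the edges between different parts have total capacity at most $\epsilon\pi(V)$;*
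- *except for parts of total weight at most $\epsilon\pi(V)$, each part induces a connected graph in which $\pi$ is $\Omega(\epsilon^5)$-well-linked.*

**Proof.** Table 1 describes one round, applied to a connected induced subgraph $J$ with a threshold $\eta$. A set $T$ is *sparse* if $c(\delta_J(T))<\eta\pi(T)$ in the current graph $J$.

| Step | Action |
|---|---|
| 0 | Fix a root $o\in V(J)$. |
| 1 | If no sparse set avoids $o$, output $V(J)$ as the *last piece* and stop. Otherwise let $T$ be such a set. |
| 2 | Let $O$ be the vertex set of the component of $J-T$ containing $o$. Put $S=V(J)\setminus O$. |
| 3 | If $S$ contains a sparse set with no edge to $O$, call that set $T$ and go to Step 2. |
| 4 | Output each component of $J[S]$ as a piece with *anchor* $O$. Replace $J$ by $J[O]$ and go to Step 1. |

Table 1: One round of the decomposition.

Each search for a sparse set is a minimum cut computation. Each return from Step 3 to Step 2 strictly enlarges $O$, so the round takes polynomial time. The set $S$ is always sparse, since $S\supseteq T$ and $\delta_J(S)\subseteq\delta_J(T)$. The round therefore cuts capacity at most $\eta$ times the weight of its input. Every output piece $S'$ has the following property.

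$(*)$ *If $T\subseteq S'$ and $c(\delta_{G[S']}(T))<\eta\pi(T)$, then $T$ has an edge to the anchor of $S'$. If $S'$ is the last piece, such a set instead contains the root.*

Put $\beta=\epsilon/14$. Apply a round with threshold $\beta$ to each component of $G$. Apply a round with threshold $\beta^2$ to each resulting piece, and then a round with threshold $\beta^3$ to each of the new pieces.

In a fourth stage, refine each third-round piece $S$ of positive weight. Split a current part $T\subseteq S$ whenever it is disconnected, or the approximation algorithm finds a cut of $G[T]$ with ratio below $\beta^4\pi(T)/\pi(S)$. A split into $A$ and $B$ cuts capacity at most

$$2\beta^4\pi(A)\pi(B)/\pi(S).$$

This is $\beta^4$ times the decrease in $\sum_T\pi(T)^2/\pi(S)$. Hence the stage cuts capacity at most $\beta^4\pi(S)$ inside $S$. Each final part $T\subseteq S$ is connected, and $\pi$ is well-linked in it with parameter

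$$\beta^4\pi(T)/(C_0\pi(S)).\tag{2}$$

The four stages together cut capacity at most $2\beta\pi(V)$.

Let a final part $T$ lie in the pieces $S_1\supseteq S_2\supseteq S_3$ of the three rounds. Call $T$ *clean* if

$$c(\delta_{G[S_j]}(T))<\beta^j\pi(T)\qquad\text{for }j=1,2,3.\tag{3}$$

The edges counted in the $j$th inequality are cut after round $j$. Such edges have total capacity at most $2\beta^{j+1}\pi(V)$, and each is counted for two parts. So the parts violating the $j$th inequality have weight at most $4\beta\pi(V)$. The parts that are not clean have weight at most $12\beta\pi(V)$.

We claim that $S_3$ contains at most two clean parts. If some $S_j$ is a last piece, then by $(*)$ every clean part in $S_3$ contains its root, so there is at most one. Otherwise let $O_j$ be the anchor of $S_j$. The anchors are connected. They are disjoint, because

$$O_1\cap S_1=\emptyset,\qquad O_2\subseteq S_1\setminus S_2,\qquad O_3\subseteq S_2\setminus S_3.$$

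By $(*)$ and (3), each clean part in $S_3$ is adjacent to all three anchors. Three clean parts would thus give a $K_{3,3}$ minor. This proves the claim.

Consequently, the clean parts with $\pi(T)<\beta\pi(S_3)$ have total weight at most $2\beta\pi(V)$. By (2), $\pi$ is $(\beta^5/C_0)$-well-linked in every other clean part. The exceptions weigh at most $14\beta\pi(V)=\epsilon\pi(V)$. ∎

## 4 The Approximation Algorithm

As in [5], we route each well-linked part through a grid-like subgraph. To use only one via, each pin must reach this subgraph on the layer that it will use inside it.

A *wall of order $t$* consists of $t$ disjoint *rows* and $t$ disjoint *columns*. These are paths drawn across a disc, from west to east and from north to south respectively. Each row meets each column in a single subpath. The next proof follows the planar grid-minor argument of [18], while keeping track of the weights.

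**Lemma 4** *Let $H$ be a prepared plane graph with 1-well-linked pin weight $\rho$, and let $t\ge1$ be an integer with $\rho(V(H))\ge16t$. In polynomial time we can find a wall of order $t$ with the following property. For every edge set $D$ with $|D|<t/3$, the rows and columns avoiding $D$ lie in one component $K$ of $H-D$, and $\rho(V(H)\setminus K)\le|D|$.*

**Proof.** *Finding a disc.* Starting from one vertex, we grow a connected set $U$ with $|\delta(U)|\le4t$ and $\rho(U)\le4t$. Write $\bar U$ for its complement. We use two rules.

1. If $|\delta(U)|<4t$, add a neighbor of $U$.
2. Given a partition $\bar U=A\cup B$ with $\rho(A)\le\rho(B)$ and $e(A,B)<e(A,U)$, add a component $A'$ of $H[A]$ with $e(A',B)<e(A',U)$.

Both rules preserve connectivity and the bound on $|\delta(U)|$. Both leave weight more than $4t$ outside $U$, so well-linkedness preserves $\rho(U)\le4t$.

When $|\delta(U)|=4t$, we make three tests. A failure of any test lets us apply Rule 2.

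First, test whether $H[\bar U]$ is connected. If it is not, use its lightest component as $A$.

Second, use a minimum cut computation to test whether

$$e(A,U)\le e(A,\bar U\setminus A)+\rho(A)\qquad\text{for all }A\subseteq\bar U.\tag{4}$$

A violating set has weight below $4t$, so Rule 2 applies to it.

Third, since $U$ and $\bar U$ are both connected, $\delta(U)$ is dual to a cycle. This cycle bounds a disc containing $H[\bar U]$. Divide the edges of $\delta(U)$ into four consecutive sets of size $t$, called north, east, south and west. Test for $t$ edge-disjoint north–south paths through $\bar U$, and separately for $t$ west–east paths. If the north–south test fails, there is a partition $\bar U=A\cup B$ with

$$e(A,B)+\#\{\text{north edges into }B\}+\#\{\text{south edges into }A\}<t.$$

Then $e(A,B)<\min\{e(A,U),e(B,U)\}$, and Rule 2 applies to the lighter side. The west–east case is the same.

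Since $U$ grows at every step, eventually all tests succeed. Degrees are at most three, so each of the two families is vertex-disjoint in the disc. Call them the rows $P_1,\dots,P_t$, numbered from the north, and the columns.

*Straightening the paths.* A *visit* is a component of the intersection of a row and a column. Consecutive visits of a column lie on the same row or on adjacent rows. If they lie on the same row, reroute that row along the piece of the column between them. The bypassed part of the row has an edge in no column, since otherwise a column would contain a cycle. So the union of all the paths loses an edge.

Suppose no such move is possible, but some column $Q$ does not visit the rows once each. Then some column has three consecutive visits on rows $i,i+1,i$. Choose $Q$ and these visits with $i$ smallest. Let $R$ be the subpath of $P_i$ between the first and third visits. Together with a subpath of $Q$, it encloses a region between $P_i$ and $P_{i+1}$.

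No further visit lies on $R$. A column leaving such a visit southward would enter the enclosed region, and its next visit in that direction would again be on $P_i$. A column leaving it northward at both ends would give the pattern $i-1,i,i-1$, or two consecutive visits on $P_i$. All these cases are excluded. We can therefore reroute $Q$ along $R$, and the union again loses an edge. When neither move applies, we have a wall.

*The stated property.* Some row and some column avoid $D$, and every row meets every column. Hence all rows and columns avoiding $D$ lie in one component $K$. Suppose $K$ has at most half the weight. Then $\rho(K)\le|D|$, and (4) for $A=K\setminus U$ gives $t-|D|\le2|D|$, a contradiction. So $K$ has more than half the weight, and well-linkedness gives the claim. ∎

**Lemma 5** *Let $H$ be a prepared plane graph with 1-well-linked pin weight and total net weight $\Phi$. In polynomial time we can route $\Omega(\Phi/r^2)$ nets in two layers, vertex-disjointly on each layer. Each two-pin net uses at most one via, and each other net uses at most one via per pin.*

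**Proof.** Put $b=\lfloor\Phi/(128r)\rfloor$. If $b<r$, route a single net on one layer. Otherwise apply Lemma 4 with $t=8rb$.

*Reserving a block.* Along the diagonal of the wall there are $2r$ disjoint blocks, each with $4b$ rows and $4b$ columns. Their boundary cycles bound disjoint closed discs. Each net has pins in at most $r$ of these discs. Choose a disc for which the nets with a pin in it have total weight at most $\Phi/2$, and discard those nets. Let $\rho'$ be the remaining pin weight.

Number the rows and columns of this block from $1$ to $4b$. For $1\le j\le b$, let *ring $j$* be the cycle formed by the rows and columns numbered $j$ and $4b+1-j$. The rings are disjoint and nested. Let $H'$ be the part of $H$ drawn on or outside ring $b$. It is connected and contains all remaining pins. For each of the columns $b+1,\dots,3b$, its *port* is the vertex where it leaves row $b$ southward.

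We claim that any set $T$ of at least $b$ ports satisfies the hypothesis of Lemma 3(b) in $H'$. Suppose $\mu(A)<b$, and put $D=\delta_{H'}(A)$. Some column has its port in $T\setminus A$ and avoids $D$. Some ring also avoids $D$. The part of this column from row $1$ to its port lies in $H'$ and meets the ring. Thus the ring is disjoint from $A$ and lies in the component $K$ of Lemma 4.

A remaining pin in $K$ has a path to this ring in $H-D$. The pin lies outside the ring, so the path stays in $H'$ until it first reaches the ring. The pin is therefore not in $A$. This gives $\rho'(A)\le\rho(V(H)\setminus K)\le|D|$, proving the claim.

*Routing.* Apply Lemma 3 in $H'$. It selects at least $\Phi/(32r^2)$ nets. Keep $\lfloor b/r\rfloor=\Omega(\Phi/r^2)$ of them, and divide them into the three classes below. Let the largest class have $p$ nets. We route at least $p/2$ nets of that class.

(i) *Nets contained in one group.* Route each inside its group on layer 1.

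(ii) *Two-pin nets meeting two groups.* Use Lemma 3(b) to join the first pins to the left $b$ ports on layer 1. Use it again to join the second pins to the right $b$ ports on layer 2. Each application loses at most $p/4$ nets.

Extend a layer-1 path arriving on column $b+j$ southward to row $2b+1-j$, and then eastward through column $3b$. These extensions are nested L-shapes, so they are disjoint. Extend each layer-2 path southward along its column through row $2b$. All extensions lie strictly inside ring $b$, apart from their ports. Every extended layer-1 path now meets every extended layer-2 path. One via joins the two paths of each surviving net.

(iii) *All other nets.* For each net, choose one representative pin in each group that it meets. There are at most $rp\le b$ representatives. Join them to ports on layer 2 by Lemma 3(b), losing at most $p/2$ nets. Extend these paths southward through row $2b$.

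On layer 1, give each surviving net its own row among $b+1,\dots,2b$, from column $b+1$ through column $3b$. Connect each path of the net to this row by a via. If a group contains at least two pins of the net, join them inside the group on layer 1, and add a via at the representative. A group with one pin costs one via, and a group with more pins costs two.

In (ii) and (iii), the paths of one layer are edge-disjoint in $H'$, start at distinct leaves, and continue beyond distinct ports. Since degrees are at most three, they are vertex-disjoint. ∎

**Theorem 2** *Let $G$ be planar, let the layers be paired, and let every net have at most $r$ pins. A polynomial-time algorithm finds a crossing-free routing of $\Omega(F/r^7)$ nets within the capacities. Each two-pin net uses at most one via, and each other net uses at most one via per pin.*

**Proof.** By Lemma 1 and [19, Theorem 1], it suffices to round a one-layer solution of value $\Phi$ into two layers. Let $\pi$ be the pin weight defined by the $z_i$, so that $\pi(V)\le r\Phi$. Apply Theorem 1 with $\epsilon=1/(4r)$, and let $\alpha=\Omega(r^{-5})$ be the resulting well-linkedness, with $\alpha\le1$.

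If a net has pins in different parts, all its trees use an edge between parts. Such nets have total value at most $\Phi/4$. The nets inside exceptional parts also have total value at most $\Phi/4$. Hence nets of total value at least $\Phi/2$ lie inside the well-linked parts.

Give these nets weights $x_i=\alpha z_i$, omitting those of weight zero. Their pin weight is 1-well-linked in each part. Apply Lemmas 2 and 5 to each part that contains a net. The parts are disjoint, so together they route $\Omega(\alpha\Phi/r^2)$ nets. ∎

**Corollary 1** *For planar $G$, $L\ge2$ identical layers and bounded $r$, the algorithm routes a constant fraction of the maximum number of nets routable with unlimited vias.*

**Proof.** Project an arbitrary routing onto $G$, and choose a Steiner tree in the image of each net. Placing a $1/L$ share of each tree on every layer gives a feasible solution of (1). ∎

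## 5 A Lower Bound for General Routing Graphs

We now join planar tiles along an expander. The paths on one layer cannot cross inside a tile, so they have a short description, much like the normal coordinates of curves on a surface. There are too few descriptions to serve randomly chosen nets.

**Theorem 3** *For all integers $L\ge1$, $v\ge0$ and $s\ge2$, there is an instance with two-pin nets, $L$ identical unit-capacity layers, maximum degree three and*

$$m=\Theta\big(s^2(10sL)^{16(v+1)}\big),$$

*in which every routing with at most $v$ vias per net contains $O(F\log m/s)$ nets. The implied constants are absolute.*

**Proof.** *The instance.* Put $g=(10sL)^{16(v+1)}$. Take a cubic graph on $g$ vertices with edge expansion bounded below by a positive constant [3]. Replace each edge by an ordered *bundle* of $s$ parallel edges. Attach $s$ source leaves and $s$ sink leaves to each vertex. Replace each original vertex by a tile as in Lemma 2, with each bundle attached consecutively and in its order. We regard a leaf as belonging to its tile. The graph has $\Theta(gs^2)$ edges.

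Choose $L$ independent uniformly random bijections from sources to sinks. Their $Lgs$ pairs are the nets. By the proof of Lemma 2, unit weights on the leaves are $\Omega(1)$-well-linked. The multicommodity flow-cut gap is $O(\log m)$ [1, 15], so each bijection can be routed fractionally with congestion $O(\log m)$. Giving each bijection its own layer shows that

$$F=\Omega(Lgs/\log m).$$

It remains to show that, with positive probability, no $p=Lg$ nets can be routed with at most $v$ vias each.

*Describing a routing.* Suppose $p$ nets are so routed. Each is routed by a path made of at most $v+1$ single-layer *segments*. Let $\Gamma$ be the graph on the tiles in which two distinct tiles are adjacent if they contain the two ends of a segment. Its maximum degree is at most $3sL$. The tiles of the two pins of any routed net are at distance at most $v+1$ in $\Gamma$.

For each layer, call the used bundle edges *strands*. Record the number of strands in each bundle. At each tile, match two strand ends if a segment enters through one and next leaves through the other. These passages are vertex-disjoint, because degrees are at most three. So the partial matching is non-crossing. Each unmatched strand end corresponds to an end of a segment. This record determines $\Gamma$, and it has at most $2(v+1)p$ unmatched ends in all.

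Suppose two consecutive strands of one bundle are matched at a tile. Delete both, and consider their ends at the other tile of the bundle. These ends are not matched to each other, since segments are not closed. If both had partners, match the partners. If only one had a partner, leave that partner unmatched. If neither did, we have deleted a segment with both ends in one tile. This operation preserves $\Gamma$ and the non-crossing property, and does not increase the number of unmatched ends. Repeat it as long as possible.

Now read the matching at a tile, starting at the beginning of a bundle, as a word of opening brackets, closing brackets and dots. Dots stand for unmatched ends; suppose there are $u$ of them. An opening bracket can be followed directly by a closing bracket only at the two boundaries between bundles. Hence there are at most $u+2$ runs of opening brackets, and at most $4u+4$ runs in all. Each run is specified by one of $9s$ symbols, giving its letter and length.

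The $3Lg/2$ bundle counts and all the runs together take at most $14(v+1)p$ symbols. Allowing a padding symbol, we conclude that there are at most

$$(10s)^{14(v+1)p}$$

possible graphs $\Gamma$. This family of graphs does not depend on the nets.

*The union bound.* Fix $\Gamma$. For each source, at most $s(4sL)^{v+1}$ sinks lie in tiles within distance $v+1$. A random bijection on $n$ elements contains $j$ prescribed pairs with probability at most $(n-j)!/n!\le(\mathrm e/n)^j$. Thus $p$ specified nets, each identified by its source and its bijection, all have their pins within distance $v+1$ with probability at most

$$\big(\mathrm e\,(4sL)^{v+1}/g\big)^p.$$

There are $\binom{Lgs}{p}\le(\mathrm es)^p$ choices of nets. The probability that some $p$ nets are routable is therefore at most

$$\left(\frac{\mathrm e^2s\,(10s)^{14(v+1)}(4sL)^{v+1}}{g}\right)^p<1.\qquad∎$$

**Corollary 2** *For fixed $L$ and $v$, the worst-case gap is $m^{\Omega(1/(v+1))}$. If $v$ vias per net suffice to route $F/\gamma$ nets, where $\gamma\ge1$, in every two-pin instance with $L$ identical layers of total capacity at most $m$ each, then*

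$$v+1=\Omega\left(\frac{\log m}{\log(\gamma L\log m)}\right).$$

**Proof.** For the first claim, let $s$ grow. For the second, take $s=\lceil C\gamma\log m\rceil$ with $C$ a sufficiently large constant. The instance of Theorem 3 must then have more than $m$ edges. ∎

## 6 An Upper Bound for General Routing Graphs

We use the following consequence of the strong path-of-sets theorem of Chekuri and Chuzhoy.

**Proposition 1** [4] *There is a constant $a$ with the following property. Let $k,w,\ell\ge3$ be integers with $k\ge w(\ell\log k)^a$. Every graph of treewidth at least $k$ contains $w$ vertex-disjoint paths, called wires, and vertex-disjoint subgraphs $S_1,\dots,S_\ell$, such that:*

- *each $S_j$ contains one marked vertex of each wire;*
- *any two equally large sets of marked vertices of $S_j$ can be matched by vertex-disjoint paths in $S_j$;*
- *each wire meets $S_\ell$ only in its last vertex.*

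We place the wires on layer 1 and use each $S_j$ on layer 2 to supply a matching between wires. This is the two-part structure behind [8]. Each matching edge that a net uses costs two vias, so we need short paths.

The next lemma is a cut-matching game in the sense of [13]. Games that produce short paths were developed by Haeupler, Hübotter and Ghaffari [12]. The count of increasing walks below follows Bodwin, Haeupler, Hershkowitz and Tan [2].

**Lemma 6** *Let $N\le K^h$ vertices be divided into demand pairs, where $K\ge2$ and $h\ge1$ is an integer. In each round we name two disjoint sets of equal size, and an adversary adds a perfect matching between them. Within $24hK^2+1$ rounds, we can join at least $N/(84h^2K)$ demand pairs by vertex-disjoint paths of at most $6h^2$ edges.*

**Proof.** Let $Z$ be the set of vertices on the paths chosen so far, and measure distances in the current graph with $Z$ deleted. Whenever a demand pair is within distance $6h^2$, choose a shortest path for it. Stop when $|Z|\ge N/(12K)$. At that point we have enough paths.

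Otherwise, we claim that there are two sets of size $\lceil N/(6K)\rceil$ at distance more than $2h$. These are the sets that we name.

Let $R$ consist of the vertices of the demand pairs disjoint from $Z$, so that $|R|\ge N/2$. Pick $x\in R$, and let $B_j$ be the set of vertices of $R$ within distance $2hj$ of $x$. Some $j<h$ has $|B_{j+1}|\le K|B_j|$. Declare $B_j$ a *core*, remove $B_{j+1}$ from $R$, and repeat. The cores contain at least $N/(2K)$ vertices in total. Each has diameter less than $4h^2$, and different cores are at distance more than $2h$.

If some core has at least $N/(6K)$ vertices, take that core and the set of its demand partners. These sets are at distance more than $2h$, since no demand pair is within distance $6h^2$. If every core is smaller, divide the cores into two collections with at least $N/(6K)$ vertices each. Passing to subsets proves the claim.

Suppose we have not stopped after $i$ rounds. The graph with $Z$ deleted has $M\ge iN/(12K)$ edges. Call a walk *increasing* if the rounds of its edges strictly increase.

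There is at most one increasing walk of length $h$ between any ordered pair of vertices. Indeed, given two such walks, remove their common final part. Their last edges now differ and share a vertex, so they come from different rounds. The ends of the later edge are joined by at most $2h-1$ earlier edges, contrary to our choice of sets.

On the other hand, put a token on each vertex and swap tokens along each matching in turn. Some token makes at least $2M/N$ moves. The same argument applies to every subgraph. Deleting one edge of an increasing walk at a time, we see that a subgraph with $M'$ edges has at least $M'-hN/2$ increasing walks of length $h$.

If $M\ge hN$, retain each edge independently with probability $hN/M$. Taking expectations gives $N^2(hN/M)^h\ge hN/2$. Hence $M\le2hNK$, which also holds if $M<hN$. It follows that $i\le24hK^2$. ∎

**Theorem 4** *There is a constant $C$ with the following property. For every routing graph with paired layers and two-pin nets, and every integer $h\ge1$, there exists a routing of at least*

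$$F\big/\big(2m^{1/h}\log m\big)^C$$

*nets with at most $16h^2$ vias each.*

**Proof.** We may assume $h\le\log m$. Put $K=m^{1/h}$, and write $x\gtrsim y$ for $x\ge y/(2K\log m)^{O(1)}$. By Lemma 1, it suffices to round a one-layer solution, whose value $\Phi$ is at most $m$.

*Decomposing.* We use the standard logarithmic decomposition [6]. Let $\pi$ be the pin weight of the $z_i$, and put $\alpha=1/(4\log2m)$. Split parts into components and along cuts violating $\alpha$-well-linkedness, charging each cut to its lighter side. A side charged for a nonempty cut has weight at least one, so each vertex is charged at most $\log2m$ times. The total cut capacity is at most $\Phi/2$.

Scale the surviving net weights by $\alpha$ and apply Lemma 2. It now suffices to route $\gtrsim\Phi_H$ nets in a prepared graph $H$ with 1-well-linked pin weight and total net weight $\Phi_H$. One net can always be routed. We may therefore assume that $\Phi_H$ exceeds a sufficiently large fixed power of $2K\log m$.

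Apply Lemma 3 with $r=2$. If half the selected nets lie within single groups, route them there. Otherwise keep the selected nets that meet two groups, and let $X$ be their set of pins. Then $\Phi_H/64\le|X|\le m$. By Lemma 3(a), applied to the lighter side of each cut, unit weights on $X$ are $\frac12$-well-linked.

Replace $H$ by an edge-minimal connected subgraph containing $X$ in which this still holds. Its treewidth is $\Omega(|X|)$, since a balanced vertex separator of size $\tau$ gives a balanced cut of at most $3\tau$ edges. Apply Proposition 1 with $\ell=\lfloor24hK^2\rfloor+2$ and $w\gtrsim|X|$. Let $Y$ be the set of marked vertices of $S_\ell$. It is disjoint from $X$, and unit weights on $Y$ are 1-well-linked.

*Reaching the wires.* We claim that there are at least $w/4$ edge-disjoint paths from $X$ to distinct vertices of $Y$. This is a version of the deletable-edge argument of [5].

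Otherwise, some set $A$ disjoint from $X$ has $|\delta(A)|<w/4$ and $|Y\setminus A|<w/4$. Choose $A$ inclusion-minimal. It contains more than $3w/4$ vertices of $Y$, so it spans an edge $f$. By minimality of $H$, this edge lies in a cut $\delta(B)$ of size

$$\big\lceil\tfrac12\min\{|X\cap B|,|X\setminus B|\}\big\rceil.$$

The sets $B\cup A$ and $B\setminus A$ divide $X$ just as $B$ does, so their cuts are no smaller. Submodularity of cuts now gives

$$|\delta(A\cap B)|\le|\delta(A)|,\qquad|\delta(A\setminus B)|\le|\delta(A)|.$$

Both sets are proper subsets of $A$, because $f\in\delta(B)$. One of them contains more than $3w/8$ vertices of $Y$. By well-linkedness of $Y$, it misses fewer than $w/4$. This contradicts the choice of $A$ and proves the claim.

Give the nets unit weights, and put $T=Y$ and $b=\lfloor w/12\rfloor$. If $\mu(A)<b$, more than $2\mu(A)$ of the paths just found avoid $A$. Thus $|X\setminus A|>2|\delta(A)|$, and well-linkedness gives $|X\cap A|\le2|\delta(A)|$. This is the hypothesis of Lemma 3(b).

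Apply Lemma 3 again. Either $\Omega(|X|)$ nets can be routed within groups, or we obtain $p$ nets with $|X|\lesssim p\le b/2$ whose $2p$ pins have edge-disjoint paths to distinct vertices of $Y$. Call these paths *tails*.

The tails may share edges with the wires. We separate them by the stable-matching rerouting of Conforti, Hassin and Ravi [9]. Append an auxiliary edge at each vertex of $Y$ to the wire, and to any tail, ending there. Regard each shared edge as a possible match between its tail and its wire. Tails prefer earlier edges, and wires prefer later ones.

In a stable matching every tail is matched, since otherwise its auxiliary edge would block. Follow each tail to its matched edge, and then follow the matched wire to its end. By stability, the new tails are edge-disjoint from each other and from the $w-2p\ge2p$ unmatched wires.

*Routing.* Put the new tails and $2p$ unmatched wires on layer 1. Use $S_\ell$ on layer 2 to join the ends of the tails bijectively to these wires. The nets now divide the $2p\le m=K^h$ wires into demand pairs.

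Play the game of Lemma 6 on these wires, obtaining the matching of round $j$ from disjoint paths in $S_j$ on layer 2. The resulting vertex-disjoint paths route $\gtrsim p$ nets within the capacities. Each net uses two vias per matching edge and two at each end, for a total of at most $12h^2+4\le16h^2$. ∎

## 7 Concluding Remarks

For planar routing graphs with paired layers and two-pin nets, the number of vias needed to come within a constant factor of the LP is exactly one per net. With none, the gap can be $\Omega(\sqrt m)$. The constant factor extends to nets with a bounded number of pins, at one via per pin. In general graphs with a fixed number of paired layers and two-pin nets, a gap of $m^\epsilon$ needs $\Omega(1/\epsilon)$ vias per net as $\epsilon\to0$, and $O(1/\epsilon^2)$ vias suffice.

Three questions remain open.

- The bounds for general graphs differ quadratically, and we have not made the upper bound algorithmic.
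- Our arguments count nets. They do not establish the same guarantees for weighted nets.
- We have not optimized the constant or the exponent of $r$ in Theorem 2. For two layers, the best exponent lies between $1/2$ and $7$.
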